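# One Inequality for Two Strongly Truthful Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schoenebeck and Yu proved that their Source and Target Differential Peer Prediction mechanisms are **strongly truthful**: truth-telling is a strict equilibrium, and it pays the agents more in total than any equilibrium that is not a relabeling of it. We give a short, self-contained proof. One inequality, obtained by replaying the game with conditionally independent signals, yields both guarantees for both mechanisms. The only analytic tool is $\log x\le x-1$. Neither the data processing inequality nor its equality case is needed. The argument also covers the single-round mechanisms and **continuous signals**.

**Keywords:** Peer prediction · Log scoring rule · Change of measure.

## 1 Introduction

Peer prediction pays people for information that nobody can check. Suppose three referees read a manuscript, and the editor wants their honest opinions. Their tastes differ in ways the editor does not know, so the editor can only score their reports against one another.

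Schoenebeck and Yu [13] solve this problem with two *Differential Peer Prediction* (DPP) mechanisms. Their main theorem gives each mechanism two properties:

**Truthful.** An agent who alone departs from honest reporting strictly loses.

**Welfare Maximizing.** No equilibrium pays more in total than honest reporting, and only relabelings of the signals pay as much.

We show that both properties follow from the same three-line calculation.

### 1.1 Related Work

| Step | Proof in [13] | This paper |
|---|---|---|
| Signals are reported truthfully | KL-divergence computation | Lemma 1 |
| Welfare bound | Conditional mutual information, then data processing for each of two agents | Lemma 1 |
| Equality preserves likelihood ratios | Variational representation, two equality conditions, then a conditional version | Lemma 1 |
| Reports are permutations | Relevance and counting | Relevance and counting |

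**Single Task Setting.** Peer prediction begins with Miller et al. [8] and Prelec [10]. The DPP mechanisms build on Zhang and Chen [14], and their analysis follows the information monotonicity framework of Kong and Schoenebeck [7]. Qiu et al. [11] adapt the source mechanism to language models, with a guarantee that does not assert strictness. Our numbering and comparisons for [13] refer to the conference version with its appendices, not to the journal text.

One can shorten the proof in [13] by using the chain-rule proof of data processing [4]. That route still needs a separate incentive argument, a formula for equilibrium welfare, and an application of data processing, with its equality case, for each reporting agent. Lemma 1 replaces all of these.

**Likelihood Ratios and Betting.** Our ingredients are classical. Reversing a log score by Bayes' rule appears in [10, 7, 13], and paying the logarithm of a likelihood ratio appears in [6]. Lemma 1 is a form of Kelly's bound on gambling with side information [5]. We express it through the criterion $\mathbb E[S/S^*]\le1$ for log-optimal wealth $S^*$ [1, 3]. Its logarithmic form is closely related to the variational bounds on mutual information in [2, 9].

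The nearest idea in peer prediction is that of Schoenebeck and Yu [12], who use a variational bound to control all strategy profiles at once in the multi-task setting. Our last step, from equal likelihood ratios to permutations, follows [13, Appendix B].

### 1.2 Our Contributions

- We prove Theorems 2 and 3 of [13] together, for mixed strategies, from one elementary lemma (Sects. 3.1 and 3.2).
- Our welfare bound holds beyond equilibria. It only requires that one of the predictions be Bayesian.
- The same lemma gives the single-round result (Sect. 3.3) and the results for general signal spaces (Appendix B).

### 1.3 Summary of Our Techniques

Both mechanisms pay $2\log G$ in total, where $G$ is the factor by which a hint from one agent raises the probability that an expert assigns to another agent's report. Think of $G$ as the return on a bet. If the hint were useless, the bet would return at most $1$ on average. The truthful return $R$ is exactly the likelihood ratio between the real prior and a prior under which the hint is useless. Hence $\mathbb E[G/R]\le1$, however the two agents report.

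## 2 Preliminaries

### 2.1 Peer Prediction Mechanism

Alice, Bob and Chloe privately observe signals $A$, $B$ and $C$, drawn from a common prior $P$. Until Appendix B, $P$ has full support on a finite set $\mathcal A\times\mathcal B\times\mathcal C$. Agents may randomize using private coins, which are independent of each other and of everything else.

A strategy profile is a *Bayesian Nash equilibrium* if no agent can raise their expected payment by deviating alone. It is *strict* if every such deviation lowers that payment. The *welfare* of a profile is the expected sum of the three payments.

**Definition 1 ([14, 13]).** *The prior $P$ is* second order stochastic relevant *if for all $b\ne b'$ some $a$ satisfies $P_{C|A,B}(\cdot\mid a,b)\neq P_{C|A,B}(\cdot\mid a,b')$, and the same holds for every reordering of the agents.*

### 2.2 The Logarithmic Scoring Rule

We set $\log0=-\infty$.

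**Fact 1.** *If $X\ge0$ and $\mathbb E[X]\le1$, then $\mathbb E[\log X]\le0$, with equality only if $X=1$ almost surely.*

This holds because $\log x\le x-1$, with equality only at $x=1$.

Let $p$ and $q$ be distributions, and take $X=q(\omega)/p(\omega)$ with $\omega\sim p$. Fact 1 shows that $q=p$ is the unique maximizer of $\mathbb E[\log q(\omega)]$. That is, the log score is *strictly proper*.

### 2.3 The Likelihood Ratio

Let $P_0(a,b,c):=P(a)P(b\mid a)P(c\mid a)$. Under $P_0$, the pairs $(A,B)$ and $(A,C)$ keep their laws, but $B$ and $C$ are independent given $A$. Define

$$R(a,b,c):=\frac{P(a,b,c)}{P_0(a,b,c)}=\frac{P(b\mid a,c)}{P(b\mid a)}=\frac{P(c\mid a,b)}{P(c\mid a)}.\tag{1}$$

We write $R$ for the random variable $R(A,B,C)$. By the last two expressions in (1), Definition 1 gives

$$R(\cdot,b,\cdot)=R(\cdot,b',\cdot)\ \Rightarrow\ b=b',\qquad R(\cdot,\cdot,c)=R(\cdot,\cdot,c')\ \Rightarrow\ c=c'.\tag{2}$$

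## 3 Experts, Targets and Sources: One Proof for Both Mechanisms

### 3.1 The Differential Peer Prediction Mechanisms

The source mechanism (S-DPP) and the target mechanism (T-DPP) differ only in their payments.

**Mechanism 1** (Two-round S-DPP and T-DPP [13])

1. Bob and Chloe submit reports $\hat B\in\mathcal B$ and $\hat C\in\mathcal C$.
2. One of them is drawn at random to be the *target*, with report $t$. The other is the *source*, with report $s$.
3. Alice, the *expert*, learns the roles and gives an *initial prediction* $Q$, a distribution for $t$.
4. Alice learns $s$ and gives an *improved prediction* $Q^+$ for $t$.
5. With $L=\log Q(t)$ and $L^+=\log Q^+(t)$, the payments are:

| | Expert | Target | Source |
|---|---|---|---|
| S-DPP | $L+L^+$ | $0$ | $L^+-3L$ |
| T-DPP | $L+L^+$ | $L^+-L$ | $-2L$ |

Call $Q$ *Bayesian* if it is almost surely the conditional law of $t$ given $A$ and the roles. Define the same for $Q^+$, conditioning also on $s$.

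In a *permutation profile*, $\hat B=\pi_B(B)$ and $\hat C=\pi_C(C)$ for fixed permutations $\pi_B,\pi_C$, and both predictions are Bayesian. *Truth-telling* is the case in which both permutations are the identity.

**Theorem 1 ([13, Theorems 2 and 3]).** *Let $P$ be second order stochastic relevant, with full support on a finite set. Then S-DPP and T-DPP are strongly truthful:*

1. *Truth-telling is a strict Bayesian Nash equilibrium.*
2. *Every equilibrium has welfare at most that of truth-telling, with equality exactly for permutation profiles. The same holds for every profile in which $Q$ is Bayesian.*

**Remark 1.** Part 2 is printed in [13] with the words "strategy profiles", but the definition of strong truthfulness and the proofs there concern equilibria. Some restriction is necessary. If Bob and Chloe send constant reports and Alice sets $Q(t)=\varepsilon$ and $Q^+(t)=1$, the welfare is $2\log(1/\varepsilon)$, which is unbounded.

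### 3.2 The Inequality and the Proof

Each row of the payment table sums to $2\log G$, where

$$G:=\frac{Q^+(t)}{Q(t)}.$$

By (1), every permutation profile, including truth-telling, has $G=R$ for either choice of target. The following lemma compares other profiles with these.

**Lemma 1.** *Fix the roles, and take any strategies for which $Q$ is Bayesian under these roles. Then $\mathbb E[G/R]\le1$. Consequently $\mathbb E[\log G]\le\mathbb E[\log R]$, with equality only if $G=R$ almost surely.*

*Proof.* Run the same strategies on signals drawn from $P_0$, and write $\mathbb E_0$ for the expectation. Given $A$, the report $t$ still has law $Q$. It is now also independent of $Q^+$ given $A$, because $Q^+$ uses neither the target's signal nor the target's coins. Since $P/R=P_0$,

$$\mathbb E\left[\frac GR\right]=\mathbb E_0[G]=\mathbb E_0\Bigg[\sum_{x:\,Q(x)>0}Q(x)\,\frac{Q^+(x)}{Q(x)}\Bigg]\le1 .$$

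Now apply Fact 1 to $X=G/R$. ∎

*Proof (Theorem 1).*

**Truthfulness.** If Bob and Chloe are truthful, Alice's unique best response is truth-telling, by strict properness and full support.

Now let Alice and Chloe be truthful, and let Bob use any strategy. By (1), his payments are:

| | Bob is the target | Bob is the source |
|---|---|---|
| S-DPP | $0$ | $\log R(A,\hat B,C)-2\log P(C\mid A)$ |
| T-DPP | $\log R(A,\hat B,C)$ | $-2\log P(C\mid A)$ |

So in both mechanisms he maximizes $\mathbb E[\log R(A,\hat B,C)]$. Apply Lemma 1 with Chloe as the target. There $Q$ is Bayesian whatever Bob does, and $G=R(A,\hat B,C)$. Hence truth-telling is optimal, and any optimal strategy has $R(A,\hat B,C)=R(A,B,C)$ almost surely. Full support and (2) then give $\hat B=B$ almost surely. The argument for Chloe is symmetric.

**Strongly truthful.** In an equilibrium, Alice's two expected scores are finite, since they are nonpositive and she could predict uniformly. She can change $Q$ without changing $Q^+$, so $Q$ is Bayesian by strict properness.

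Take any profile with $Q$ Bayesian, and apply Lemma 1 to each choice of target. The welfare is at most $2\,\mathbb E[\log R]$, which is the welfare of every permutation profile. Equality forces $G=R$ almost surely, which we now assume.

Suppose Bob sends some report $r$ with positive probability on both signals $b$ and $b'$. Fix the roles and any $a,c$. Bob's signal affects $G$ only through his report, so $G$ has the same conditional law on the two positive-probability events

$$(A,B,C,\hat B)=(a,b,c,r)\qquad\text{and}\qquad(A,B,C,\hat B)=(a,b',c,r).$$

Thus $R(a,b,c)=R(a,b',c)$ for all $a,c$, and $b=b'$ by (2). Bob's $|\mathcal B|$ signals therefore have disjoint nonempty sets of possible reports within $\mathcal B$, so his strategy is a permutation $\pi_B$. The same argument applies to Chloe.

Finally, if Bob is the target, $G=R$ reads $Q^+(\pi_B(b))=P(b\mid A,C)$. This holds for every $b$, since $P$ has full support and $Q^+$ is chosen without seeing $B$. So $Q^+$ is Bayesian, and likewise when Chloe is the target. The profile is a permutation profile. ∎

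### 3.3 Single-round DPP Mechanisms

In the single-round variants of [13], Alice never sees $s$. She receives a uniformly random $w\in\mathcal X_s\cup\{\emptyset\}$, where $\mathcal X_s$ is the source's signal space, and makes one prediction.

- If $w=\emptyset$, the prediction serves as $Q$, and only the $L$ terms are paid.
- If $w=s$, it serves as $Q^+$, and only the $L^+$ terms are paid.
- Otherwise nothing is paid.

**Theorem 2 ([13, Theorem 4]).** *Theorem 1 also holds for the single-round mechanisms.*

This variant only reweights the two role assignments. The proof is in Appendix A.

## 4 Conclusion

Strict incentives and welfare optimality in Differential Peer Prediction have a common cause: against a Bayesian initial prediction, every way of playing satisfies $\mathbb E[G/R]\le1$. It would be interesting to know whether a similar change of prior simplifies the analysis of other strongly truthful mechanisms.

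## Bibliography

[1] Algoet, P.H., Cover, T.M.: Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. Annals of Probability **16**(2), 876–898 (1988)

[2] Barber, D., Agakov, F.: The IM algorithm: a variational approach to information maximization. In: Advances in Neural Information Processing Systems 16 (2003)

[3] Bell, R., Cover, T.M.: Game-theoretic optimal portfolios. Management Science **34**(6) (1988)

[4] Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

[5] Kelly, J.L.: A new interpretation of information rate. Bell System Technical Journal **35**(4), 917–926 (1956)

[6] Kong, Y., Schoenebeck, G.: Water from two rocks: Maximizing the mutual information. In: ACM Conference on Economics and Computation, pp. 177–194 (2018)

[7] Kong, Y., Schoenebeck, G.: An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. ACM Transactions on Economics and Computation **7**(1), 2 (2019)

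[8] Miller, N., Resnick, P., Zeckhauser, R.: Eliciting informative feedback: The peer-prediction method. Management Science **51**(9), 1359–1373 (2005)

[9] Nguyen, X., Wainwright, M.J., Jordan, M.I.: Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Transactions on Information Theory **56**(11), 5847–5861 (2010)

[10] Prelec, D.: A Bayesian Truth Serum for subjective data. Science **306**(5695), 462–466 (2004)

[11] Qiu, T.A., Carroll, M., Allen, C.: Truthfulness despite weak supervision: Evaluating and training LLMs using peer prediction. arXiv:2601.20299 (2026)

[12] Schoenebeck, G., Yu, F.Y.: Learning and strongly truthful multi-task peer prediction: A variational approach. arXiv:2009.14730 (2020)

[13] Schoenebeck, G., Yu, F.Y.: Two strongly truthful mechanisms for three heterogeneous agents answering one question. In: Web and Internet Economics (2020). Journal version: ACM Transactions on Economics and Computation **10**(4), doi:10.1145/3565560

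[14] Zhang, P., Chen, Y.: Elicitability and knowledge-free elicitation with peer prediction. In: International Conference on Autonomous Agents and Multi-Agent Systems, pp. 245–252 (2014)

## A Proof of Theorem 2

Let $Q$ be the prediction Alice would make on $w=\emptyset$, and $Q^+$ the one she would make on $w=s$. Given the roles, averaging over $w$ turns each payment into its two-round counterpart times $1/(|\mathcal X_s|+1)$. The proof of Theorem 1 uses only that each role assignment has a fixed positive weight, so it applies unchanged. ∎

## B General Measure Spaces

### B.1 Settings

Let $P$ have a positive density with respect to a product $\mu_A\otimes\mu_B\otimes\mu_C$ of $\sigma$-finite measures. Predictions are densities with respect to the target's measure. We make explicit the conventions that give meaning to posteriors and expected payments:

- Marginal densities are finite, so (1) defines $R$ everywhere.
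- Strategies are jointly measurable, and deviations of probability zero are ignored.
- The scores $L$ and $L^+$ are integrable under truth-telling and in the equilibria considered.

We assume (2), with equality of functions understood almost everywhere. By Fubini's theorem, this follows from the *uniform* second order stochastic relevance assumed in [13], which requires the posteriors in Definition 1 to differ for every $a$.

A reporting strategy is *invertible* if, within some set of signal–report pairs of probability one, distinct signals never share a report.

### B.2 Theorem 1 on General Measure Spaces

**Theorem 3 ([13, Theorems 8 and 9]).** *In this setting, for both two-round mechanisms:*

1. *Truth-telling is a strict Bayesian Nash equilibrium.*
2. *Every equilibrium has welfare at most that of truth-telling, and strictly less unless Bob's and Chloe's strategies are invertible.*

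*Proof.* Strict properness, Lemma 1 and the payment calculations hold with integrals in place of sums. Two steps need further comment.

**In equilibrium, $Q$ is Bayesian.** Fix the roles. If $t$ fell in a null set of the target's measure with positive probability, Alice would gain by doubling $Q$ on that set. So $t$ has a density.

The law of $(A,t)$ is absolutely continuous with respect to the product of its marginals, because the same is true of $P$. Hence $t$ has a conditional density $q(\cdot\mid A)$. By Fact 1 with $X=Q(t)/q(t\mid A)$, Alice gains by switching to $q$ unless $Q(t)=q(t\mid A)$ almost surely. We may therefore take $Q=q$, and Lemma 1 applies.

**The equality case.** Fix the roles and suppose $G=R$ almost surely. Write $G=g(\hat B,V)$, where $V$ consists of $A$, $C$, and the coins of Alice and Chloe.

The prior has the same null sets as the product of its three marginals. Under that product, $(B,\hat B)$ keeps its law and is independent of $V$. By Fubini's theorem, almost every signal–report pair $(b,r)$ satisfies

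$$g(r,V)=R(A,b,C)\quad\text{almost surely}.\tag{3}$$

If both $(b,r)$ and $(b',r)$ satisfy (3), then $b=b'$ by (2). So Bob's strategy is invertible, and symmetrically so is Chloe's. This proves part 2.

For part 1, when Bob alone deviates and Chloe is the target, we have $g(r,V)=R(A,r,C)$. If his deviation is optimal, then (3) and (2) give $r=b$ for almost every pair $(b,r)$. The argument for Chloe is symmetric. ∎
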